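# On Source Coding with Adaptive Side Information "Vending Machines": A Min-Cut Theorem for Lossless Multicast over Acyclic Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A receiver with a side information "vending machine" must be told how to operate it, and in a network these instructions compete with one another and with the data. This paper shows that adaptive actions can remove the competition. A discrete memoryless source is multicast losslessly over an arbitrary acyclic network of noiseless links. Each of $K$ receivers has a private machine with independent noise and measures every sample once, adaptively and in an order of its choice. The rate-cost region is shown to be given by one min-cut condition per receiver, in which the receiver is charged only its point-to-point rate. In the worst case, non-adaptive actions need $K$ times these rates, and so do adaptive actions taken in sample order, while $r$ rounds of adaptation need $1+\Theta(K^{1/r}-1)$ times these rates. For lossy compression, a single-letter region is derived for the three-node cascade-broadcast model with arbitrary action-independent side information at the end node. Here the intermediate node acts in sample order, based on the broadcast message and its past measurements, and each reconstruction must be reproducible by the nodes upstream of it.

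## I. INTRODUCTION

Permuter and Weissman [1] proposed the side information "vending machine" as a model of a decoder that pays for its side information. For each source sample $X$, the decoder picks an action $A$ of cost $\Lambda(A)$ and observes an output $Y$ drawn from $p(y|x,a)$. For lossless compression with average cost $\Gamma$, the minimum rate is

$$\rho(\Gamma)=\min_{p(a|x):\ \mathrm E[\Lambda(A)]\le\Gamma}\ \{I(X;A)+H(X|A,Y)\}. \tag{1}$$

The first term pays for control information, which must be decoded before measuring. The second pays for data.

Multi-terminal extensions have kept this layered structure. For $K$ decoders that share a link, Chia, Asnani and Weissman [2] showed that the lossless rate is

$$\min_{p(a|x)}\ \Big\{I(X;A)+\max_j H(X|A,Y_j)\Big\}, \tag{2}$$

subject to the cost constraint, where $A$ collects the actions of all decoders. Each decoder thus pays for the control information of all the others. Ahmadi, Choudhuri, Simeone and Mitra [3], [4] solved several three-node cascade and cascade-broadcast models, again with a base layer that carries the actions. Distributed encoders were studied in [5], and networks in which the actions affect one of the sources in [6]. With conventional side information at the receivers, lossless multicast over a network is governed by min-cuts [7], [8]. In view of (2), this is no longer so when vending machines are operated non-adaptively.

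It was asked in [1] whether *adaptive* actions, which may depend on earlier measurements, reduce the rate. Choudhuri and Mitra [9] showed that they do not for a single decoder, although gains are known in channel problems [10]. The same negative answer was obtained in [4] for a cascade model, and for the cascade-broadcast model without side information at the end node. Adaptive actions and side information at the end node were both raised as open problems in [3]. The latter was treated in [4] for non-adaptive actions, assuming either lossless reconstruction, or degraded side information and the Common Reconstruction (CR) requirement of [11].

### A. Contributions

We show that adaptivity changes the picture once several nodes have side information of their own.

- *Min-cut theorem (Proposition 4).* Consider lossless multicast of one source over any acyclic network of noiseless links, with private and independent machines at the receivers. If each receiver may choose the order of its measurements, it suffices that each has a min-cut equal to its own rate (1), and this is also necessary. If only one receiver has a choice of actions, adaptivity in sample order, as in [9], is enough. An analogous result holds for noisy broadcast channels (Corollary 10).
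- *The price of limited adaptivity (Proposition 11).* In the same model, we find the worst-case factor by which the rates must grow when only $r$ rounds of measurements are allowed, to within an additive constant of 2. The factor is $K$ for one round, about $2\sqrt K$ for two, and $1+\Theta(K^{1/r}-1)$ in general.
- *Lossy compression (Proposition 13).* We solve the cascade-broadcast model of [3] with adaptive actions and with side information at the end node, which need not be degraded. We assume that this side information is unaffected by the actions, and that the intermediate node, like the encoder, can reproduce the end node's estimate.

The proofs draw on several earlier ideas. Linking blocks that two receivers decode in opposite directions is the chaining technique of polar coding [12], [13]. A modulo-sum scheme for switched side information appears in [2], and results of the form "the worst receiver sets the rate" are known in zero-error theory [14], [15]. For two rounds, our schedule reduces to the coded caching pattern of [16]. Our lower bounds average the acyclic bound of index coding [17] over decoding orders, an approach used for caching in [18]. The network code follows [19]. The refinement layers of Proposition 13 follow Benammar and Zaidi [20], [21], who solved problems with nested reconstructions and no actions.

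## II. LOSSLESS MULTICAST WITH ADAPTIVE SIDE INFORMATION VENDING MACHINES

We give the network model in Sec. II-A, its rate-cost region in Sec. II-B, and the effect of limited adaptivity in Sec. II-C. All alphabets are finite, logarithms are in base 2, and $[1,n]=\{1,\dots,n\}$.

### A. System Model

The network is a finite directed acyclic graph in which link $e$ is noiseless and has rate $R_e$. One node, the *source*, observes a sequence $X^n$ that is i.i.d. with probability mass function (pmf) $p(x)$. There are $K$ *receivers*, each reachable from the source, and each wishes to recover $X^n$. Receivers may have outgoing links. The source and the receivers are called *terminals*. The other nodes are *relays* and have no side information. A broadcast link is represented by a relay whose incoming and outgoing links all have the same rate.

Receiver $j$ has a vending machine $p_j(y|x,a)$, a cost function $\Lambda_j\ge0$ and a budget $\Gamma_j\ge\min_a\Lambda_j(a)$. When it measures sample $i$ with action $a$, the output is drawn from $p_j(\cdot|X_i,a)$, conditionally independently of everything generated before. Conventional side information is a machine with a single action. The option of not measuring is an action with a constant output.

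**Definition 1.** In an $(n,\{R_e\},\{\Gamma_j\},\epsilon)$ code, the nodes act deterministically in topological order, and the message on link $e$ takes at most $2^{nR_e}$ values. The source sends functions of $X^n$, and a relay sends functions of its incoming messages.

A receiver works in *rounds*. In each round it selects a set of samples that it has not yet measured, and an action for each, as a function of its incoming messages and of its outputs from earlier rounds. Once it has measured every sample, it computes an estimate $\hat X_j^n$ and its outgoing messages. With $A_{ji}$ denoting the action of receiver $j$ on sample $i$, we require

$$\Pr[\hat X_j^n\ne X^n\text{ for some }j]\le\epsilon\quad\text{and}\quad\frac1n\sum_{i=1}^n\mathrm E[\Lambda_j(A_{ji})]\le\Gamma_j+\epsilon\ \text{ for all }j. \tag{3}$$

**Definition 2.** A code is an *$r$-round* code if every receiver uses at most $r$ rounds. It is an *in-order* code if every receiver measures sample $i$, and no other, in round $i$.

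One-round codes have non-adaptive actions, and in-order codes are adaptive in the sense of [9]. Since the messages depend on all of $X^n$, the whole sequence exists before any measurement is made. A receiver that queries a data base, for instance, is therefore free to choose the order.

**Definition 3.** A rate tuple $\{R_e\}$ is achievable if, for every $\epsilon>0$, there are $(n,\{R_e\},\{\Gamma_j\},\epsilon)$ codes with arbitrarily large $n$. The *rate-cost region* $\mathcal R$ is the closure of the set of achievable tuples. The regions $\mathcal R_r$ and $\mathcal R_{\rm ord}$ are defined in the same way with $r$-round and in-order codes.

### B. Rate-Cost Region

Let $\rho_j$ be the rate (1) for the machine, cost function and budget of receiver $j$. Define the min-cut

$$C_j=\min_{\mathcal T}\sum_{e\text{ enters }\mathcal T}R_e, \tag{4}$$

where $\mathcal T$ ranges over the sets of nodes that contain receiver $j$ and no other terminal.

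**Proposition 4.** *For the model of Sec. II-A, the rate-cost region $\mathcal R$ is the set of rate tuples that satisfy*

$$C_j\ge\rho_j\quad\text{for all }j\in[1,K]. \tag{5}$$

*If at most one receiver has more than one action, then also $\mathcal R_{\rm ord}=\mathcal R$.*

*Remark 5.* For a single broadcast link, the rate (2) drops to $\max_j\rho_j$. For the cascade-broadcast network of [3], described in Sec. III, condition (5) asks only that $R_1+R_b$ and $R_2+R_b$ reach the point-to-point rates of the two receivers. Here a receiver may base its actions on all of its incoming messages.

*Example 6.* Let $X=(W,J)$ be uniform on $\mathbb Z_q^2$, and let two receivers share a broadcast link. The first picks $A\in\mathbb Z_q$ at no cost, and sees $Y=J$ if $A=W$ and an erasure otherwise. The second has the conventional side information $Z=W$. The source sends

$$W_1,\quad W_2+J_1,\quad\dots,\quad W_n+J_{n-1},\quad J_n.$$

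The first receiver uses $W_1$ to obtain $J_1$, which gives it $W_2$, and so on. The second subtracts $W^n$. Hence the rate $\log q$ is achievable with in-order actions.

With non-adaptive actions, the expression in (2) equals $2\log q-\min\{I(X;Y|A),H(W|A)\}$. Writing $\alpha=\Pr[A=W]$, these two terms are at most $1+\alpha\log q$ and $1+(1-\alpha)\log q$, respectively. The non-adaptive rate is thus at least $\frac32\log q-1$.

The converse part of Proposition 4 is proved in Appendix A. For achievability, we split the source into blocks and compute a point-to-point message for every block and every receiver. We then group the messages so that, when a receiver needs its message from a group, it has already decoded the blocks that determine all the other messages of that group. The first lemma shows that such a group can be delivered as if each receiver were alone.

**Lemma 7.** *Let every link carry one symbol of a field $\mathbb F$ of characteristic two, and let every cut in (4) for receiver $j$ contain at least $\nu_j$ links. If $\mathbb F$ is large enough, there is a linear network code with the following property. When the terminals upstream of receiver $j$ compute their outgoing symbols from vectors $m_k\in\mathbb F^{\nu_k}$, $k\in[1,K]$, receiver $j$ obtains $\sum_kG_{jk}m_k$, where the matrix $G_{jj}$ is invertible.*

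*Proof:* Let each terminal send linear combinations of all entries of $m_1,\dots,m_K$, and let each relay send linear combinations of its incoming symbols. Treat all coefficients as indeterminates.

By Menger's theorem there are $\nu_j$ link-disjoint paths from the other terminals to receiver $j$. Starting each path at the last of these terminals that it visits, we may assume that its interior nodes are relays. The symbols on the final links of the paths define the matrices $G_{jk}$. The polynomial $\det G_{jj}$ is non-zero, since routing $m_j$ along the paths makes $G_{jj}$ the identity. Hence $\prod_j\det G_{jj}$ is a non-zero polynomial, and it takes a non-zero value over every sufficiently large field. ∎

Let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb Z^K$. For a non-empty set $\mathcal B\subseteq[1,r]^K$, define

$$\mathcal G(\mathcal B)=\{b-\mathbf 1_j:\ b\in\mathcal B,\ j\in[1,K]\}.$$

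**Lemma 8.** *Let $c=|\mathcal G(\mathcal B)|/|\mathcal B|$. Every rate tuple with $C_j\ge c\rho_j$ for all $j$ belongs to $\mathcal R_r$. If at most one receiver has more than one action, it also belongs to $\mathcal R_{\rm ord}$.*

*Proof:* The regions are closed and every cut contains a link, so we may assume $C_j>c\rho_j$. For $\eta>0$, let $\nu_j=\lfloor\rho_j/\eta\rfloor+1$, and replace link $e$ by $\lfloor R_e/(c\eta)\rfloor$ parallel unit links. Fix $\eta$ so small that every cut for receiver $j$ contains at least $\nu_j$ unit links. For large $n$, Lemma 7 applies with $|\mathbb F|=2^{\lfloor n\eta\rfloor}$.

Since $\nu_j\eta>\rho_j$, the achievability of (1) (see [1], or [2, Theorem 1] with one decoder) gives the following for any $\epsilon'>0$ and large $n$. There is an encoder $f_j:\mathcal X^n\to\mathbb F^{\nu_j}$ such that receiver $j$, given its output, measures a block of length $n$ in one round and recovers it with error probability at most $\epsilon'$ and cost at most $\Gamma_j+\epsilon'$.

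*Encoding.* Split a source sequence of length $n|\mathcal B|$ into blocks $X^n(b)$, $b\in\mathcal B$. Use the network code once for each $g\in\mathcal G(\mathcal B)$, with inputs

$$m_k(g)=\begin{cases}f_k(X^n(g+\mathbf 1_k))&\text{if }g+\mathbf 1_k\in\mathcal B,\\0&\text{otherwise.}\end{cases}$$

Link $e$ carries at most $|\mathcal G(\mathcal B)|\,nR_e/c=n|\mathcal B|R_e$ bits, as allowed.

*Decoding.* In round $t\in[1,r]$, receiver $j$ measures and decodes the blocks $b$ with $b_j=t$. For such a block, consider $g=b-\mathbf 1_j$. For $k\ne j$, the vector $g+\mathbf 1_k$ has $j$th coordinate $t-1$. So either it lies outside $\mathcal B$, or it indexes a block that receiver $j$ decoded in the previous round. In both cases the receiver knows $m_k(g)$. It subtracts these terms, inverts $G_{jj}$, obtains $f_j(X^n(b))$, and runs its point-to-point decoder. After round $r$ it knows all blocks, and hence all the vectors $m_k(g)$. It can then compute its own outgoing symbols.

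*Error and cost.* Compare with an ideal system in which each of the $K|\mathcal B|$ point-to-point decoders is handed its correct message, using the same measurement noise. If none of these decoders fails, the two systems coincide, by induction over the nodes and the rounds. The error probability is therefore at most $K|\mathcal B|\epsilon'$, and the cost is at most $\Gamma_j+\epsilon'+K|\mathcal B|\epsilon'\max_a\Lambda_j(a)$. Letting $\epsilon'\to0$ proves the first claim.

Finally, suppose that only receiver 1 has a choice of actions. Lay out the blocks in non-decreasing order of $b_1$. The actions of receiver 1 then depend only on outputs from earlier samples. The other receivers measure in order and decode afterwards. ∎

**Lemma 9.** *For every $\lambda>0$ there is a non-empty $\mathcal B\subseteq[1,r]^K$ with*

$$\frac{|\mathcal G(\mathcal B)|}{|\mathcal B|}\le\lambda+\frac{K}{1+\lambda+\dots+\lambda^{r-1}}. \tag{6}$$

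*Proof:* Let $\mathcal B_s$ be the set of vectors in $[1,r]^K$ with coordinate sum $s$. For $b\in\mathcal B_s$, the vector $b-\mathbf 1_j$ lies in $\mathcal B_{s-1}$ unless $b_j=1$. Hence

$$|\mathcal G(\mathcal B_s)|\le|\mathcal B_{s-1}|+\sum_{j=1}^K|\{b\in\mathcal B_s:b_j=1\}|.$$

Let $\zeta=\lambda+\dots+\lambda^r$. Summing over $K\le s\le rK$, we have $\sum_s\lambda^s|\mathcal B_s|=\zeta^K$ and

$$\sum_s\lambda^s|\mathcal G(\mathcal B_s)|\le\lambda\zeta^K+K\lambda\zeta^{K-1}.$$

So some $\mathcal B_s$ has ratio at most $\lambda+K\lambda/\zeta$, which is (6). ∎

With $\lambda=1$, Lemmas 8 and 9 show that a tuple satisfying (5) belongs to $\mathcal R_r$ after multiplication by $1+K/r$. It then also belongs to $\mathcal R_{\rm ord}$ if at most one receiver has a choice of actions. Letting $r\to\infty$ completes the achievability proof of Proposition 4.

The same schedule extends Tuncel's theorem [22] to vending machines.

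**Corollary 10.** *Replace the network by $n$ uses of a discrete memoryless broadcast channel $p(v_1,\dots,v_K|s)$ from the source to the receivers, which operate as in Definition 1. Then (3) can be met for every $\epsilon>0$ and arbitrarily large $n$ if some $p(s)$ satisfies $I(S;V_j)>\rho_j$ for all $j$, and only if some $p(s)$ satisfies $I(S;V_j)\ge\rho_j$ for all $j$.*

*Proof:* Choose $\mathcal B$ so that $c\rho_j<I(S;V_j)$ for all $j$. Give each $g$ a total of $\lfloor n/c\rfloor$ channel uses, and send $(m_1(g),\dots,m_K(g))$ with a codebook drawn i.i.d. from $p(s)$. When receiver $j$ needs $m_j(g)$, it knows the other components. It thus faces an ordinary random code, of rate arbitrarily close to $c\rho_j$. Its error probability, averaged over codebooks, vanishes uniformly in the messages, so a good codebook exists.

For the converse, apply (16) of Appendix A with $V=V_j^n$. We have $I(X^n;V_j^n)\le nI(S;V_j)$ for the time-averaged input pmf, which is the same for all $j$. A limit point of these pmfs gives the claim. ∎

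### C. The Price of Limited Adaptivity

Let $c(K,r)$ be the infimum of the numbers $c$ with the following property: for every instance of Sec. II-A with $K$ receivers, every tuple with $C_j\ge c\rho_j$ for all $j$ belongs to $\mathcal R_r$. Define $c_{\rm ord}(K)$ in the same way with $\mathcal R_{\rm ord}$.

**Proposition 11.** *Let $K\ge2$. Then*

$$c(K,1)=c_{\rm ord}(K)=K, \tag{7}$$

*and, for all $r\ge1$,*

$$\tfrac13\big(K^{1/r}-1\big)\le c(K,r)-1\le3\big(K^{1/r}-1\big). \tag{8}$$

*Moreover, for all $r\ge2$,*

$$\bar c-2\le c(K,r)\le\bar c,\qquad\text{where }\ \bar c=\frac r{r-1}\big((r-1)K\big)^{1/r}. \tag{9}$$

By (8), $\Theta(\varepsilon^{-1}\log K)$ rounds are necessary and sufficient, in the worst case, to come within a factor $1+\varepsilon$ of (5), for $0<\varepsilon\le1$. By (7), the freedom to choose the order cannot be dropped from Proposition 4.

The lower bounds are proved in Appendix B, and hold already for a single broadcast link. The upper bounds follow from Lemma 8:

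- For (7), take $\mathcal B=\{(1,\dots,1)\}$, and note that a one-round code can be run in order.
- For (8), take $\lambda=K^{1/r}$ in (6). The bound becomes $\lambda+\frac K{K-1}(\lambda-1)\le1+3(\lambda-1)$.
- For (9), take $\lambda=((r-1)K)^{1/r}$. The bound is at most $\lambda+K\lambda^{1-r}=\bar c$.

## III. CASCADE-BROADCAST SOURCE CODING WITH ADAPTIVE ACTIONS AND COMMON RECONSTRUCTION

We now turn to lossy compression over the three-node network of [3, Sec. III], to which we add adaptive actions and side information at the end node.

### A. System Model

Node 1 observes $X^n$. It sends a message $M_1$ of rate $R_1$ to Node 2, and a message $M_b$ of rate $R_b$ to both Node 2 and Node 3. Node 2 operates a vending machine with output $Y$ and cost function $\Lambda$, and then sends a message $M_2$ of rate $R_2$ to Node 3. Node 3 has side information $Z$.

The side information is memoryless with pmf $p(z|x)p(y|x,z,a)$. Thus the actions do not affect $Z$, but no ordering between $Y$ and $Z$ is assumed. The distortion measures $d_1$ and $d_2$ take values in $[0,D_{\max}]$.

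**Definition 12.** An $(n,R_1,R_2,R_b,D_1,D_2,\Gamma,\epsilon)$ code consists of

- encoders $(M_1,M_b)=g_1(X^n)$ and $M_2=g_2(M_1,M_b,Y^n)$;
- action functions $A_i=\ell_i(M_b,Y^{i-1})$ for $i\in[1,n]$;
- decoders $\hat X_1^n=h_1(M_1,M_b,Y^n)$ at Node 2 and $\hat X_2^n=h_2(M_2,M_b,Z^n)$ at Node 3;
- reconstruction functions $\psi_1,\psi_2$ at Node 1 and $\phi$ at Node 2.

The expected per-sample cost and distortions are at most $\Gamma+\epsilon$, $D_1+\epsilon$ and $D_2+\epsilon$, and the CR requirements

$$\Pr[\psi_j(X^n)\ne\hat X_j^n]\le\epsilon\quad\text{for }j=1,2, \tag{10a}$$

$$\Pr[\phi(M_1,M_b,Y^n)\ne\psi_2(X^n)]\le\epsilon \tag{10b}$$

hold. The region $\mathcal R(D_1,D_2,\Gamma)$ is defined as in Definition 3.

As in [3], the actions use the broadcast message but not $M_1$. Requirement (10b) says that Node 2 can also reproduce the estimate of Node 3. It holds automatically in [3], where $Z$ is absent and Node 2 can evaluate $h_2$. It also holds automatically if Node 2 recovers $X^n$ with vanishing error probability. In general it is a restriction.

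### B. Rate-Distortion-Cost Region

**Proposition 13.** *For the model of Definition 12, the region $\mathcal R(D_1,D_2,\Gamma)$ is the union of all rate triples that satisfy*

$$R_b\ge\kappa, \tag{11a}$$

$$R_1+R_b\ge\kappa+\beta_Y+\gamma, \tag{11b}$$

$$R_2+R_b\ge\kappa+\beta_Z, \tag{11c}$$

$$R_1+R_2+R_b\ge\kappa+\beta_Z+\gamma, \tag{11d}$$

*where*

$$\begin{aligned}\kappa&=\max\{I(X;A)+I(X;U|A,Y),\ I(X;A,U|Z)\},\\ \beta_Y&=I(X;V,\hat X_2|A,U,Y),\\ \beta_Z&=I(X;V,\hat X_2|A,U,Z),\\ \gamma&=I(X;\hat X_1|A,U,V,\hat X_2,Y).\end{aligned} \tag{12}$$

*The union is over the joint pmfs*

$$p(x)\,p(a,u,v,\hat x_1,\hat x_2|x)\,p(z|x)\,p(y|x,z,a) \tag{13}$$

*with $\mathrm E[\Lambda(A)]\le\Gamma$ and $\mathrm E[d_j(X,\hat X_j)]\le D_j$ for $j=1,2$. One may take $|\mathcal U|,|\mathcal V|\le|\mathcal X||\mathcal A|+7$. If the actions may depend on $M_b$ only, the region is given by the same expressions with $U$ constant.*

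*Remark 14.* The variable $U$ accounts for the whole gain of adaptivity. Without it $\kappa=I(X;A)$, and Node 3 cannot use $Z$ to reduce its cost for the control layer. Example 6 corresponds to $A=W$ and $U=X$, and shows that the gain can be strict.

*Remark 15.* If $Z$ is constant, then $\kappa=I(X;A,U)$. Since $I(X;U,V|A,\hat X_2)\ge I(X;U,V|A,\hat X_2,Y)$, removing $U$ and $V$ then increases none of the bounds in (11). This recovers [3, Proposition 8], with the test channel allowed to depend on $A$ as in [4]. It also recovers the conclusion of [4] that adaptivity does not help in that case.

The converse and the cardinality bounds are proved in Appendix C. For achievability, we first build a code for one block and then chain several blocks.

*One block.* Node 1 uses a superposition codebook with four layers, for $A$, $U$, $(V,\hat X_2)$ and $\hat X_1$. In each layer it selects the first codeword that is jointly typical with $X^n$ and with the codewords already selected. The last two layers define $\psi_2$ and $\psi_1$. By random binning of the codeword indices, Node 1 forms the following five bit strings. Their rates exceed the listed values by an arbitrarily small amount.

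| String | Content | Rate | Intended for |
|---|---|---|---|
| $P$ | index of layer 1, bin of layer 2 | $I(X;A)+I(X;U\mid A,Y)$ | Node 2 |
| $P'$ | bins of layers 1 and 2 | $I(X;A\mid Z)+I(X;U\mid A,Z)$ | Node 3 |
| $S$ | bin of layer 3 | $\beta_Y$ | Node 2 |
| $S'$ | bin of layer 3 | $\beta_Z$ | Node 3 |
| $T$ | bin of layer 4 | $\gamma$ | Node 2 |

Given $P$, Node 2 applies the layer-1 codeword as its action sequence and obtains $Y^n$. It then decodes layers 2, 3 and 4 in turn from $P$, $S$ and $T$. Node 3 decodes layers 1 and 2 from $P'$ and $Z^n$, and layer 3 from $S'$.

Each of these steps is a Wyner-Ziv step conditioned on the earlier layers. By the covering, conditional typicality and packing lemmas [23], there is a deterministic code for which all steps succeed with probability tending to one, and the cost and distortion constraints are met. Note that $P$ and $P'$ are both functions of the first two indices, and that $S$ and $S'$ are both functions of the first three.

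*Chaining the control layer.* Take $N$ blocks, indexed by $l$. The strings of blocks $0$ and $N+1$ are set to zero, and in a modulo-2 sum the shorter string is padded with zeros. Node 1 broadcasts

$$P_l\oplus P'_{l-1},\qquad l\in[1,N+1].$$

Node 2 works forward. After decoding two layers of block $l-1$, it computes $P'_{l-1}$, obtains $P_l$, and measures block $l$. Its actions therefore depend only on $M_b$ and on past outputs. Node 3 works backward. It reads $P'_N$ from the last sum, and after decoding two layers of block $l$ it computes $P_l$ and obtains $P'_{l-1}$.

*Chaining the remaining layers.* In each block, fill $M_1$ first with bits of $T$ and then with bits of $S$. Reserve $M_2$ for bits of $S'$. With $(x)^+=\max\{x,0\}$, the leftover parts $\bar T$, $\bar S$ and $\bar S'$ have rates

$$t=(\gamma-R_1)^+,\qquad s=(\beta_Y+\gamma-R_1)^+-t,\qquad s'=(\beta_Z-R_2)^+.$$

Node 1 broadcasts $\bar T_l$ and $\bar S_l\oplus\bar S'_{l-1}$. Node 2 decodes layers 3 and 4 of all blocks in the forward direction. It then computes each $S'_l$ and sends the reserved bits. Node 3 decodes layer 3 in the backward direction.

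Up to a factor $1+1/N$, the broadcast rate is

$$\kappa+t+\max\{s,s'\}=\kappa+\max\big\{(\beta_Y+\gamma-R_1)^+,\ (\gamma-R_1)^++(\beta_Z-R_2)^+\big\}, \tag{14}$$

which is at most $R_b$ by (11). For fixed $N$, the comparison with an ideal system used in Lemma 8 shows that the error probability vanishes, and with it the effect of errors on cost and distortion. Node 2 decodes layer 3, so (10b) holds. Letting $N\to\infty$ completes the proof.

If $U$ is constant, Node 1 simply broadcasts the action indices in place of the sums $P_l\oplus P'_{l-1}$. The actions then depend on $M_b$ only.

## IV. CONCLUDING REMARKS

Adaptive actions bring no gain to an isolated decoder. In a network they allow a receiver to cancel the control information meant for others. For lossless multicast over acyclic networks with private, independent machines, the cancellation is complete: in terms of rates, a vending machine is equivalent to conventional side information with conditional entropy $\rho_j$.

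The results do not cover machines that are shared or that sit at relays, several distributed sources, or the lossy model without (10b). For in-order codes with two or more controllable machines, we have determined only the worst-case loss.

## APPENDIX A: PROOF OF THE CONVERSE FOR PROPOSITION 4

In the appendices, $\delta$ denotes a quantity that vanishes as $\epsilon\to0$ and $n\to\infty$. The variable $Q$ is uniform on $[1,n]$ and independent of everything else.

Fix a code, a receiver $j$, and a set $\mathcal T$ that attains (4). Remove from $\mathcal T$ the relays that have no path to receiver $j$ inside $\mathcal T$. This creates no new entering links. Let $V$ be the tuple of messages that enter the remaining set. Then $H(V)\le nC_j$, and $V$ determines the incoming messages of receiver $j$. By acyclicity, $V$ is generated before this receiver measures.

List the measurements of receiver $j$ in the order in which they are made, breaking ties by sample index. Let $I_s$, $\tilde A_s$ and $\tilde Y_s$ be the sample index, action and output of the $s$th measurement. Define $(X,A,Y)=(X_{I_Q},\tilde A_Q,\tilde Y_Q)$. Since $s\mapsto I_s$ is always a permutation, $X$ has pmf $p(x)$. Moreover, $Y$ has conditional pmf $p_j(y|x,a)$, and $\mathrm E[\Lambda_j(A)]\le\Gamma_j+\epsilon$. We have

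$$\begin{aligned}I(X^n;\tilde Y^n|V)&=\sum_{s=1}^n\big[H(\tilde Y_s|V,\tilde Y^{s-1})-H(\tilde Y_s|X^n,V,\tilde Y^{s-1})\big]\\&\overset{(a)}\le\sum_{s=1}^n\big[H(\tilde Y_s|\tilde A_s)-H(\tilde Y_s|X_{I_s},\tilde A_s)\big]\\&\overset{(b)}\le nI(X;Y|A).\end{aligned} \tag{15}$$

Here (*a*) holds because $(I_s,\tilde A_s)$ is a function of $(V,\tilde Y^{s-1})$, and because $\tilde Y_s$ has pmf $p_j(\cdot|X_{I_s},\tilde A_s)$ given $(X^n,V,\tilde Y^{s-1})$. Step (*b*) holds because $H(Y|A,Q)\le H(Y|A)$ and $H(Y|X,A,Q)=H(Y|X,A)$.

By Fano's inequality, $I(X^n;V,\tilde Y^n)\ge n(H(X)-\delta)$. Therefore

$$\frac1nI(X^n;V)\ge H(X)-I(X;Y|A)-\delta=I(X;A)+H(X|A,Y)-\delta. \tag{16}$$

The left-hand side is at most $C_j$. Letting $\epsilon\to0$ and $n\to\infty$, and passing to a limit point of the pmfs $p(a|x)$, we obtain $C_j\ge\rho_j$. ∎

## APPENDIX B: PROOF OF THE LOWER BOUNDS IN PROPOSITION 11

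Let $X=(W_1,\dots,W_L)$ be uniform on $[1,q]^L$, with $L\ge K$. We call $W_j$ the *password* of receiver $j$. Receiver $j$ picks $A\in[1,q]$ at no cost. If $A=W_j$ it *succeeds* and sees $X$, and otherwise it sees an erasure. Choosing $A=W_j$ in (1) gives $\rho_j\le\log q$. The network is a single broadcast link of rate $R$, so that $C_j=R$.

Fix an $r$-round code with error probability at most $1/2$. Its whole operation is a deterministic function of $x^n$. The *table* of $x^n$ records, for each sample $i$ and receiver $j$, the round $t_j(i)$ in which $j$ measures $i$, and whether it succeeds. There are at most $(2r)^{nK}$ tables. Hence there is a set $\mathcal S$ of correctly decoded sequences, all with the same message and the same table, such that

$$|\mathcal S|\ge q^{n(L-\sigma)},\qquad\text{where }\ \sigma=\frac{R+K\log(2r)+1/n}{\log q}. \tag{17}$$

*Step 1: few measurements fail.* Suppose that receiver $j$ fails on $n_j$ samples in this table. Two sequences of $\mathcal S$ that agree on the other samples give it the same message and the same outputs. Both are decoded correctly, so they are equal. Thus $|\mathcal S|\le q^{(n-n_j)L}$, and $n_j\le n\sigma/L$.

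Call a sample *open* if all receivers succeed on it. At least $n(1-K\sigma/L)$ samples are open.

*Step 2: predictable passwords.* For each $j$, choose numbers $0\le\tau_j(1)\le\dots\le\tau_j(r+1)\le\infty$. Define

$$\Delta_i=\min_k\tau_k(t_k(i)+1).$$

Call the password of receiver $j$ at an open sample $i$ *predictable* if $\tau_j(t_j(i))<\Delta_i$. We claim that a sequence in $\mathcal S$ is determined by its symbols other than the predictable passwords.

Suppose that two distinct sequences of $\mathcal S$ differ only in predictable passwords. Among the samples where they differ, take one, $i$, with the smallest $\Delta_i$, and let $j$ be a receiver whose password differs there. Every sample $i'$ with $t_j(i')<t_j(i)$ satisfies

$$\Delta_{i'}\le\tau_j(t_j(i')+1)\le\tau_j(t_j(i))<\Delta_i,$$

so the sequences agree at $i'$. Receiver $j$ therefore sees the same message and the same outputs before round $t_j(i)$, and takes the same action on sample $i$. It succeeds for both sequences, so the two passwords are equal. This contradiction proves the claim.

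By the claim and (17), at most $n\sigma$ passwords are predictable.

Now draw the numbers $\tau_j(t)$ at random. Suppose that every open sample has at least $\mu$ predictable passwords in expectation, whatever its rounds $t_j=t_j(i)$. Then $\sigma\ge\mu(1-K\sigma/L)$. Letting $n\to\infty$, every rate in the region satisfies

$$R\ge\frac{\mu\log q}{1+\mu K/L}-K\log(2r).$$

Taking $L$ and then $q$ large gives $c(K,r)\ge\mu$. It remains to choose the distribution. Below, $E_1,\dots,E_K$ are independent exponential variables of mean one.

*Step 3: proof of (8).* Let $\theta=K^{1/r}$ and $\tau_j(t)=E_j\theta^t$. Put $\pi_j=\theta^{-t_j}/\sum_k\theta^{-t_k}$. Password $j$ is predictable with probability

$$\Pr\Big[E_j\theta^{t_j}<\min_{k\ne j}E_k\theta^{t_k+1}\Big]=\frac{\theta^{-t_j}}{\theta^{-t_j}+\sum_{k\ne j}\theta^{-t_k-1}}=\frac{\theta\pi_j}{1+(\theta-1)\pi_j}.$$

Since all $t_k$ lie in $[1,r]$, we have $\pi_j\le\pi^*=\theta^{r-1}/(\theta^{r-1}+K-1)$. Summing over $j$, we may take

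$$\mu=\frac{\theta}{1+(\theta-1)\pi^*}=1+\frac{K-1}{2K-1}(\theta-1)\ge1+\frac{\theta-1}3.$$

*Step 4: proof of (9).* Draw $u$ uniformly from $[2,r]$. Let $\tau_j(1)=0$, let $\tau_j(t)=E_j$ for $2\le t\le u$, and let $\tau_j(t)=\infty$ for $t>u$. Put $N_t=1+|\{k:t_k\le t\}|$, so that $N_r=K+1$.

The $N_1-1$ passwords with $t_j=1$ are always predictable. Given $u$, each of the $N_u-N_{u-1}$ passwords with $t_j=u$ is predictable with probability $1/N_{u-1}$. The expected number of predictable passwords is thus at least

$$\begin{aligned}N_1-2+\frac1{r-1}\sum_{u=2}^r\frac{N_u}{N_{u-1}}&\overset{(a)}\ge N_1-2+\Big(\frac{K}{N_1}\Big)^{1/(r-1)}\\&\overset{(b)}\ge\min_{\lambda>0}\big\{K\lambda^{1-r}+\lambda\big\}-2=\bar c-2.\end{aligned}$$

Here (*a*) follows from the inequality of arithmetic and geometric means and $N_r\ge K$, and (*b*) follows by setting $\lambda=(K/N_1)^{1/(r-1)}$.

*Step 5: proof of (7).* For an in-order code the rounds are fixed, so (17) holds with $r=1$, and Step 1 is unchanged. Consider the first sample at which two sequences of $\mathcal S$ differ. Every receiver takes the same action there for both sequences, so if the sample is open, all $K$ passwords agree. The claim of Step 2 therefore holds with all passwords of open samples declared predictable. This gives $\mu=K$, and hence $c(K,1)\ge c_{\rm ord}(K)\ge K$. ∎

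## APPENDIX C: PROOF OF THE CONVERSE FOR PROPOSITION 13

Fix a code, and write $\psi_j$ for $\psi_j(X^n)$. Define the following functions of $X^n$:

$$F_0=M_b,\qquad F_1=(M_b,\psi_2),\qquad F_2=(M_b,\psi_2,\psi_1).$$

Let $y_k=\frac1nH(X^n|F_k,Y^n)$ and $z_k=\frac1nH(X^n|F_k,Z^n)$. By (10) and Fano's inequality,

$$R_1\ge\tfrac1nH(\psi_1,\psi_2|M_b,Y^n)-\delta=y_0-y_2-\delta, \tag{18a}$$

$$R_2\ge\tfrac1nH(\psi_2|M_b,Z^n)-\delta=z_0-z_1-\delta. \tag{18b}$$

These entropies depend only on the laws of $(X^n,Y^n)$ and $(X^n,Z^n)$. For the given code, those laws are determined by $p(x)$ and the marginal channels $p(y|x,a)$ and $p(z|x)$. The quantities in (12) also involve only the marginal channels. We may therefore assume from now on that $Y^n$ and $Z^n$ are conditionally independent given $X^n$.

Define $F_{ki}=(F_k,Y^{i-1},Z_{i+1}^n)$, which determines $A_i$. Given $(X^n,F_{ki})$, the pair $(Y_i,Z_i)$ has pmf $p(y|X_i,A_i)p(z|X_i)$. Let

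$$\bar y_k=\frac1n\sum_{i=1}^nH(X_i|F_{ki},Y_i),\qquad\bar z_k=\frac1n\sum_{i=1}^nH(X_i|F_{ki},Z_i).$$

We first show that

$$\omega_k:=\bar y_k-y_k=\bar z_k-z_k\ge0\qquad\text{for }k=0,1,2. \tag{19}$$

The equality is a form of the Csiszár sum identity [23]. Indeed,

$$\begin{aligned}n(y_k-z_k)&\overset{(a)}=\sum_{i=1}^n\big[H(X^n|F_{ki},Y_i)-H(X^n|F_{ki},Z_i)\big]\\&=\sum_{i=1}^n\big[I(X^n;Z_i|F_{ki})-I(X^n;Y_i|F_{ki})\big]\\&\overset{(b)}=\sum_{i=1}^n\big[I(X_i;Z_i|F_{ki})-I(X_i;Y_i|F_{ki})\big]=n(\bar y_k-\bar z_k),\end{aligned}$$

where (*a*) is a telescoping sum, and (*b*) follows from the conditional pmf of $(Y_i,Z_i)$ given above. For the sign, we have

$$nz_k=\sum_{i=1}^nH(X_i|X^{i-1},F_k,Z^n)\overset{(c)}=\sum_{i=1}^nH(X_i|X^{i-1},Y^{i-1},F_k,Z^n)\le n\bar z_k,$$

where (*c*) holds because the pmf of $Y^{i-1}$ given $(X^n,Z^n)$ depends only on $(X^{i-1},M_b)$. This proves (19).

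Now set $(X,Y,Z,A)=(X_Q,Y_Q,Z_Q,A_Q)$, $U=(F_{0Q},Q)$ and $V=\psi_2$, and let $\hat X_j$ be the $Q$th symbol of $\psi_j$. These variables factorize as in (13). The cost is at most $\Gamma+\epsilon$, and by (10a) the distortions are at most $D_j+\epsilon+\epsilon D_{\max}$. Since $U$ determines $A$, and $(U,V)$ determines $\hat X_2$, we have

$$\beta_Y=\bar y_0-\bar y_1,\qquad\beta_Z=\bar z_0-\bar z_1,\qquad\gamma\le\bar y_1-\bar y_2. \tag{20}$$

For the broadcast rate, we have

$$\begin{aligned}R_b\ge\tfrac1nH(M_b)&=H(X)-\tfrac1nI(X^n;Y^n|M_b)-y_0\\&\overset{(a)}\ge H(X)-I(X;Y|A)-\bar y_0+\omega_0\\&=I(X;A)+I(X;U|A,Y)+\omega_0,\end{aligned} \tag{21}$$

where (*a*) follows from (19) and from (15) with $M_b$ as the conditioning variable. We also have

$$R_b\ge\tfrac1nH(M_b|Z^n)=H(X|Z)-z_0=I(X;A,U|Z)+\omega_0. \tag{22}$$

Combining (18)–(22), and using $y_2\le\bar y_2$ and $y_0\ge y_1$, we obtain

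$$R_b\ge\kappa+\omega_0, \tag{23a}$$

$$R_1\ge\beta_Y+\gamma-\omega_0-\delta, \tag{23b}$$

$$R_2\ge\beta_Z-\omega_0+\omega_1-\delta, \tag{23c}$$

$$R_1\ge y_1-y_2-\delta\ge\gamma-\omega_1-\delta. \tag{23d}$$

Recall that $\omega_0,\omega_1\ge0$. Up to $2\delta$, inequality (23a) gives (11a), its sum with (23b) gives (11b), its sum with (23c) gives (11c), and its sum with (23c) and (23d) gives (11d).

Suppose next that $A^n$ is a function of $M_b$. Then

$$I(X^n;Z^n|M_b)\le\sum_{i=1}^n\big[H(Z_i|A_i)-H(Z_i|X_i)\big]\le nI(X;Z|A).$$

Repeating (21) with $Z$ in place of $Y$ yields

$$R_b\ge I(X;A)+I(X;U|A,Z)+\omega_0. \tag{24}$$

Use (21) in place of (23a) in the first two combinations above, and (24) in the last two. The result is (11) with a constant in the role of $U$, and with the pair $(U,V)$ in the role of $V$.

It remains to bound the cardinalities. The cost and the quantities in (12) are determined by $p(x,a)$ and by the five entropies

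$$H(X|A,U,Y),\qquad H(X|A,U,Z),$$

$$H(X|A,U,V,\hat X_2,Y),\qquad H(X|A,U,V,\hat X_2,Z),\qquad H(X|A,U,V,\hat X_1,\hat X_2,Y).$$

Together with the two distortions, these are $|\mathcal X||\mathcal A|+6$ averages over $U$. By Carathéodory's theorem, they can be preserved by reweighting $U$ onto at most $|\mathcal X||\mathcal A|+7$ values, with the conditional pmfs given $U$ unchanged.

Next, for each $u$, reweight $V$ so as to preserve $p(x,a|u)$, the last three entropies and the two distortions, all conditioned on $U=u$. This needs at most $|\mathcal X||\mathcal A|+5$ values, whose labels can be reused for different $u$. Neither step alters the form (13).

The pmfs now range over a compact set. Passing to a limit point as $\epsilon\to0$ and $n\to\infty$ completes the proof. ∎
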